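\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{The Worst-Case Law of the Missing Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how likely the missing mass can be to reach a level $\eps$ when only the number of symbols is known. If symbols are missed independently, as under Poisson sampling, the maximum is exactly a binomial tail, for every alphabet size and every level. For a sample of fixed size $t$ from $n$ symbols, we find the maximum up to a factor $1+O(\eps+n/t)$. For $\eps\le\eps_0(n)$ and all $t\ge n$, every extremal distribution has one heavy atom and $n-1$ atoms of mass exactly $\eps/k$, with $k$ an integer. We also find, to within one draw, the largest expected time needed to cover all but $\eps\le1/3$ of a metric space with a given packing number.
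\end{abstract}

\section{Introduction}
\subsection{Background}

Draw $X_1,\ldots,X_t$ independently from a distribution $\p$ on $[n]=\{1,\ldots,n\}$. The missing mass $U_t$ is the sum of $p_i$ over the symbols $i$ that do not appear. \citet{BK12} asked how large $\E U_t$ can be. They proved that $\E U_t\le n/(et)$, and that a maximizing distribution has $n-1$ equal atoms and one that is at least as heavy.

To choose a sample size, one usually needs a guarantee that holds with prescribed confidence. The relevant quantity is then
\[
M(n,t,\eps)=\max_{\p}\ {\Pr}_{\p}[U_t\ge\eps].
\]
(The maximum exists by upper semicontinuity.) Unlike the expectation, this probability is neither a sum over the atoms nor a continuous function of $\p$. It depends on which subsets of $[n]$ have mass at least $\eps$. Even the limit $t\to\infty$ involves the Littlewood--Offord problem of maximizing the number of subsets with a given sum. We show that the maximum nevertheless has a simple form.

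\subsection{Related work}

Tail bounds for $U_t$ were proved by \citet{MO03}, \citet{BK13} and \citet{BBO17}, among others. \citet{Mou25} gives high-probability bounds that are optimal up to constant factors. These results do not identify the largest tail probability or the distributions that attain it. Distributions with one heavy atom and many equal light ones have long served in lower bounds \citep{EHKV89}. \citet{Sko21} showed that distributions of this shape maximize the variance of $U_t$ to first order.

Our main tool comes from nonparametric testing. The quantity $K_m$ in Section~\ref{sec:proofs} is the statistic of \citet{Gaf05}, evaluated at rescaled Bernoulli variables. \citet{VT26} proved that Gaffke's statistic is a valid $p$-value, by inserting one variable at a time into a chain of sets. Lemma~\ref{lem:chain} is the Bernoulli form of that argument, in which it yields an identity. Lemma~\ref{lem:schur} is a Schur-concavity property of geometric sums due to \citet{BEP94}. We prove both lemmas in full. Our contribution is to solve the extremal problem with them, to analyze the solution, and to carry it over to fixed sample sizes and to metric spaces. The passage to fixed sample sizes uses a tilted version of the comparison between spacings and exponential variables in \citet{DF87}.

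\section{Main results}

For a vector $w$ and an index set $A$, write $w(A)=\sum_{i\in A}w_i$. For $x\ge0$ and integers $m,k\ge1$, put
\[
F_{m,k}(x)=\Pr\bigl[\Bin(m,e^{-x/k})\ge k\bigr],
\qquad
F_m(x)=\max_{1\le k\le m}F_{m,k}(x).
\]
We call $k$ \emph{optimal at $x$} if it attains this maximum. The function $F_m$ decreases strictly and continuously from $1$ to $0$. Let $x_m(\delta)$ be its inverse.

We begin with the case in which symbols are missed independently.

\begin{thm}\label{thm:indep}
Let $q:[0,\infty)\to[0,1]$ be nonincreasing and log-concave, and let $w_1,\ldots,w_m\ge0$. Let $R\subseteq[m]$ contain each $i$ independently with probability $q(w_i)$, and let $x>0$.
\begin{itemize}
\item[(i)] We have
\[
\Pr[w(R)\ge x]\le\max_{1\le k\le m}\Pr\bigl[\Bin(m,q(x/k))\ge k\bigr],
\]
with equality if $w_1=\cdots=w_m=x/k$ for a maximizing $k$.
\item[(ii)] For $q(w)=e^{-w}$ the right-hand side is $F_m(x)$, and there are no other cases of equality.
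\end{itemize}
\end{thm}

Part (ii), with $w_i=\theta p_i$, concerns the mass missing from $m$ given symbols in a sample of size $\Poi(\theta)$. The choice $q(w)=\Pr[\Poi(w)\le j]$ treats the mass of the symbols seen at most $j$ times. The choice $q(w)=(1-w)_+^t$ treats $t$ observations of $m$ independent features.

The next result describes the phase transitions of the extremal weights.

\begin{thm}\label{thm:phase}
Let $\ell=\max\{1,\floor{m/2}\}$.
\begin{itemize}
\item[(i)] There are thresholds $0=b_0<b_1<\cdots<b_{\ell-1}<b_\ell=\infty$ such that $k$ is optimal at $x>0$ if and only if $k\le\ell$ and $b_{k-1}\le x\le b_k$.
\item[(ii)] If $k$ is optimal at $x$, then $k\ge\min\{m/3,x/4\}$.
\item[(iii)] As $x\to\infty$, the product $e^xF_m(x)$ increases to $\binom m\ell$.
\item[(iv)] Fix $\delta\in(0,1)$ and let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. As $m\to\infty$,
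\[
x_m(\delta)=\frac{m+z_\delta\sqrt{(e-1)m}}{e}+o(\sqrt m),
\]
and every $k$ that is optimal at $x_m(\delta)$ satisfies $k\sim m/e$.
\end{itemize}
\end{thm}

We now return to samples of fixed size. Let $n\ge2$ and $m=n-1$. For integers $m\eps\le k\le m$, define
\[
\p^{(k)}=\Bigl(\frac\eps k,\ldots,\frac\eps k,\,1-\frac{m\eps}k\Bigr).
\]
For $t>n$, define
\[
B(n,t,\eps)=\inf_{\theta>0}\ \frac{\Pr[\Poi(t-n)=t-n]}{\Pr[\Poi(\theta)=t-1]}\,F_{m}(\theta\eps).
\]

\begin{thm}\label{thm:fixed}
Let $n\ge2$ and $m=n-1$.
\begin{itemize}
\item[(i)] For all $t>n$ and $\eps>0$,
\[
M(n,t,\eps)\le B(n,t,\eps)\le\sqrt{\frac{t-1}{t-n}}\;F_m((t-1)\eps).
\]
\item[(ii)] If also $\eps\le1/3$, then for some $k$,
\[
{\Pr}_{\p^{(k)}}[U_t\ge\eps]\ge(1-\eps)\Bigl(1-\frac{3m}{t-n}\Bigr)B(n,t,\eps).
\]
\item[(iii)] There is an $\eps_0(n)>0$ such that, for all $\eps\le\eps_0(n)$ and all $t\ge n$, every distribution attaining $M(n,t,\eps)$ is a permutation of some $\p^{(k)}$.
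\end{itemize}
\end{thm}

Parts (i) and (ii) control the ratio of the probabilities, however small these are. Once $t$ is at least of order $n/\eps$, they agree up to a factor $1+O(\eps)$, uniformly in $n$ and $t$.

If $n$ is fixed, $\eps\to0$ and $t\eps\to x\in(0,\infty)$, then ${\Pr}_{\p^{(k)}}[U_t\ge\eps]\to F_{m,k}(x)$. Together with (i), this shows that the least sample size guaranteeing $\Pr[U_t\ge\eps]\le\delta$ for all distributions on $[n]$ is
\[
(1+o(1))\,\frac{x_{n-1}(\delta)}{\eps}\qquad(\eps\to0),
\]
for every $n$ and $\delta$.

\begin{rem}
The constant $\eps_0(n)$ comes from a compactness argument, and we have not shown that it can be taken independent of $n$. Some restriction on $\eps$ is needed for the family $\p^{(k)}$ to be extremal at every sample size. If $t=1$, $n\ge3$ and $1-1/n<\eps<1$, this family gives probability $1-\eps$, whereas $m$ atoms of mass $1-\eps$ give $m(1-\eps)$.
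\end{rem}

\section{Proofs}\label{sec:proofs}

Fix $q_1,\ldots,q_m\in(0,1)$, and write $u_i=1-q_i$ and $q^A=\prod_{i\in A}q_i$. Let $N_1,\ldots,N_m$ be independent geometric variables on $\{1,2,\ldots\}$ with success probabilities $q_i$. Put
\[
K_m(A)=\Pr[N(A)\le m].
\]
Define $h_j(A)$ by $\sum_jh_j(A)z^j=\prod_{i\in A}(1-u_iz)^{-1}$, with $h_{-1}=0$. Then $\Pr[N(A)=|A|+j]=q^Ah_j(A)$. For nonempty $A$, the sequence $(h_j(A))_{j\ge0}$ is positive and log-concave, being a convolution of geometric sequences. For distinct $b,c\notin A$, the generating function gives
\begin{align}
h_j(A\cup\{b\})&=\textstyle\sum_{i=0}^ju_b^{j-i}h_i(A),\label{eq:conv}\\
h_j(A\cup\{b\})-h_j(A\cup\{c\})&=(u_b-u_c)\,h_{j-1}(A\cup\{b,c\}).\label{eq:diff}
\end{align}
Conditioning on $N(A)$ and using \eqref{eq:conv}, we get, for $b\notin A$,
\begin{align}
K_m(A)-K_m(A\cup\{b\})&=q^Ah_{m-|A|}(A\cup\{b\}),\label{eq:K1}\\
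K_{m-1}(A)-K_m(A\cup\{b\})&=u_b\,q^Ah_{m-|A|-1}(A\cup\{b\}).\label{eq:K2}
\end{align}
For an ordering $\pi$ of $[m]$, let $R_\pi$ be its longest initial segment $A$ with $N(A)\le m$.

\begin{lem}\label{lem:chain}
There is a random ordering $\pi$, independent of the $N_i$, such that $R_\pi$ contains each $i$ independently with probability $q_i$. Every ordering has positive probability.
\end{lem}

\begin{proof}
We use induction on $m$, the case $m=1$ being clear. Fix an ordering of $[m-1]$ with initial segments $A_0\subset\cdots\subset A_{m-1}$. Let $R^-$ be the longest of these with $N(A_k)\le m-1$. Write $A_k^+=A_k\cup\{m\}$ and $u=u_m$. Insert $m$ immediately after $A_J$, where
\[
\Pr[J\ge k]=s_k:=u\,\frac{h_{m-k-1}(A_k^+)}{h_{m-k}(A_k^+)},\qquad0\le k\le m-1.
\]

We first check that this defines a law of full support on $\{0,\ldots,m-1\}$. Clearly $s_0=1$ and $s_{m-1}>0$. For $k\le m-2$, put $j=m-k-1$ and let $b$ be the element of $A_{k+1}\setminus A_k$. By log-concavity,
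\[
u\,h_{i-1}(A_k^+)\le s_kh_i(A_k^+),\qquad0\le i\le j,
\]
with strict inequality at $i=0$. Multiply by $u_b^{j-i}$ and sum. By \eqref{eq:conv}, the result is $u\,h_{j-1}(A_{k+1}^+)<s_kh_j(A_{k+1}^+)$, that is, $s_{k+1}<s_k$.

Let $R'$ be the set $R_\pi$ for the new ordering. It always has the form $A_k$ or $A_k^+$. By \eqref{eq:K1} and \eqref{eq:K2},
\[
\Pr[R'\supseteq A_k]=s_kK_m(A_k)+(1-s_k)K_m(A_k^+)=K_{m-1}(A_k).
\]
Hence $R'\setminus\{m\}$ has the law of $R^-$. For $k\le m-2$, with $j$ and $b$ as above, \eqref{eq:K1} and two uses of \eqref{eq:diff} give
\begin{align*}
\Pr[R'=A_k]/q^{A_k}
&=(s_k-s_{k+1})h_{j+1}(A_k^+)+s_{k+1}h_{j+1}(A_{k+1})\\
&=u\,h_j(A_k^+)+s_{k+1}(u_b-u)h_j(A_{k+1}^+)\\
&=u\,h_j(A_k^+)+u(u_b-u)h_{j-1}(A_{k+1}^+)
=u\,h_j(A_{k+1}).
\end{align*}
By \eqref{eq:K1} with $m-1$ in place of $m$, this says that $\Pr[R'=A_k]=u\Pr[R^-=A_k]$. The same holds for $k=m-1$, since $s_{m-1}h_1([m])=u$.

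Thus $R'$ has the law of $R^-$ with $m$ added independently with probability $q_m$. Averaging over the ordering of $[m-1]$ supplied by the induction hypothesis finishes the proof.
\end{proof}

\begin{lem}\label{lem:schur}
If $|A|=k\ge1$, then $K_m(A)\le\Pr[\Bin(m,(q^A)^{1/k})\ge k]$.
\end{lem}

\begin{proof}
Write $q_i=e^{-\lambda_i}$ and $G(z)=\prod_{i\in A}q_i/(1-u_iz)$. Then $K_m(A)$ is the coefficient of $z^{m-k}$ in $G(z)/(1-z)$. Differentiating,
\[
-\frac{\partial K_m(A)}{\partial\lambda_i}=c_i:=[z^{m-k}]\,\frac{G(z)}{1-u_iz}.
\]
The coefficients of $G$ are positive, so the $c_i$ are ordered in the same way as the $\lambda_i$. Move $(\lambda_i)_{i\in A}$ along a segment to the constant vector with the same mean $\bar\lambda$. This preserves the order of the coordinates. The derivative of $K_m(A)$ along the segment is $\sum_{i\in A}(\lambda_i-\bar\lambda)c_i$, which is nonnegative by Chebyshev's sum inequality. At the endpoint, $K_m(A)$ is the stated binomial probability.
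\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
(i) Let $\F=\{A:w(A)\ge x\}$, which we may assume nonempty. Let $A_\pi$ be the first initial segment of $\pi$ that lies in $\F$. Since $\F$ is closed under taking supersets, $R_\pi\in\F$ if and only if $N(A_\pi)\le m$. For any inclusion probabilities $q_i\in(0,1)$, the two lemmas give
\begin{equation}\label{eq:mix}
\Pr[R\in\F]=\E K_m(A_\pi)\le\max_{A\in\F}\Pr\bigl[\Bin(m,(q^A)^{1/|A|})\ge|A|\bigr].
\end{equation}
With $\F$ held fixed, the inequality between the outer terms extends by continuity to $q_i\in[0,1]$. Take $q_i=q(w_i)$. If $A\in\F$ has $k$ elements, then $(q^A)^{1/k}\le q(w(A)/k)\le q(x/k)$. This proves the bound, and the stated case of equality is immediate.

(ii) The case $m=1$ is clear, so let $m\ge2$ and assume equality. No weight is zero, because $F_{m-1}(x)<F_m(x)$. For every $\pi$,
\[
K_m(A_\pi)\le F_{m,|A_\pi|}(w(A_\pi))\le F_m(x).
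\]
All orderings have positive probability in \eqref{eq:mix}. Hence, for every $\pi$, we have $w(A_\pi)=x$ and $|A_\pi|$ is optimal.

Fix one such set $A=A_\pi$. It is a proper subset of $[m]$, since $F_{m,m}(x)=e^{-x}<F_{m,1}(x)$. Let $i\in A$ and $j\notin A$, and consider an ordering that lists $A\setminus\{i\}$, then $j$, then $i$. Unless $w_j=w_i$, its partial sums jump over $x$, which is impossible. So all the weights equal $x/|A|$.
\end{proof}

For the phase transitions, set $D_{m,k}=F_{m,k+1}-F_{m,k}$, noting that $F_{m,k}=0$ for $k>m$. We use the density
\[
f_{m,k}(x):=-F_{m,k}'(x)=\Pr[\Bin(m,e^{-x/k})=k]=\binom mke^{-x}(1-e^{-x/k})^{m-k}.
\]
It is log-concave, and hence so is $F_{m,k}$.

\begin{lem}\label{lem:cross}
Let $1\le k<m$ and $x>0$.
\begin{itemize}
\item[(i)] If $m\le2k+1$, then $D_{m,k}<0$ on $(0,\infty)$. Otherwise $D_{m,k}$ has exactly one positive zero, and is negative before it and positive after it.
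\item[(ii)] If $D_{m-1,k}(x)\ge0$, then $D_{m,k}(x)>0$.
\item[(iii)] If $D_{m,k}(x)=0$, then $(k+1)f_{m,k+1}(x)>kf_{m,k}(x)$.
\item[(iv)] If $D_{m,k+1}(x)\ge0$, then $D_{m,k}(x)>0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The derivative of $\log(f_{m,k+1}/f_{m,k})$ is
\[
\frac{m-k-1}{(k+1)(e^{x/(k+1)}-1)}-\frac{m-k}{k(e^{x/k}-1)},
\]
and $(e^{x/k}-1)/(e^{x/(k+1)}-1)$ is strictly increasing. So the ratio of the densities first decreases from $+\infty$ and then possibly increases. Its limit is $(m-k)/(k+1)$. It falls below $1$ somewhere, as both densities integrate to $1$. Therefore $D_{m,k}'$ has sign pattern $-,+$ if $m\le2k+1$, and $-,+,-$ otherwise. The claim follows because $D_{m,k}$ vanishes at $0$ and at $\infty$.

(ii) and (iii) Fix $x$ and $k$. For $j\ge k$,
\begin{equation}\label{eq:incr}
F_{j,k}(x)-F_{j-1,k}(x)=\binom{j-1}{k-1}e^{-x}(1-e^{-x/k})^{j-k}=\frac kjf_{j,k}(x).
\end{equation}
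The ratio of this increment for $k+1$ to that for $k$ has the form $c(j-k)\gamma^j$, with $c>0$ and $0<\gamma<1$. Hence the indices $j\ge k$ with $D_{j,k}\ge D_{j-1,k}$ form a finite interval not containing $k$, and the inequality is strict in its interior.

The sequence $D_{j,k}(x)$ equals $0$ at $j=k-1$ and tends to $0$. It is therefore negative before this interval, nondecreasing on it, and positive from its right endpoint on. This gives (ii). If $D_{m,k}(x)=0$, then (ii) forces $D_{m-1,k}(x)<0$, and \eqref{eq:incr} gives (iii).

(iv) For $2\le j\le m$ and $0<a<x$, we have
\begin{equation}\label{eq:dp}
(1-e^{-a})F_{m-1,j}(x)+e^{-a}F_{m-1,j-1}(x-a)\le F_{m,j}(x).
\end{equation}
Indeed, equality holds at $a=x/j$, and the derivative of the left-hand side in $a$ is
\[
e^{-a}\Bigl[F_{m-1,j}(x)-F_{m-1,j}\Bigl(\frac{j(x-a)}{j-1}\Bigr)\Bigr].
\]
This is nonnegative for $a<x/j$ and nonpositive for $a>x/j$.

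Now use induction on $m$. By (i), the hypothesis of (iv) can hold only if $m\ge2k+4$. Applying \eqref{eq:dp} with $a=x/(k+2)$ to $j=k+1$ and $j=k+2$, we get
\[
0\le D_{m,k+1}(x)\le(1-e^{-a})D_{m-1,k+1}(x)+e^{-a}D_{m-1,k}(x-a).
\]
One of the two terms on the right is nonnegative. In either case $D_{m-1,k}(x)>0$, by the induction hypothesis or by (i) respectively. Now apply (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
(i) For $1\le k<\ell$, let $b_k$ be the positive zero of $D_{m,k}$. These zeros increase strictly by Lemma~\ref{lem:cross}(iv), and Lemma~\ref{lem:cross}(i) then gives the claim.

(ii) It suffices to show that $D_{m,k}(x)>0$ when $m\ge3k+1$ and $x\ge4k$. By Lemma~\ref{lem:cross}(ii), we may take $m=3k+1$. For $y\ge4k$,
\[
\frac{f_{m,k+1}(y)}{f_{m,k}(y)}\ge\frac{2k+1}{k+1}\Bigl(\frac{1-e^{-y/(k+1)}}{1-e^{-y/k}}\Bigr)^{2k}.
\]
For $k=1$ this is at least $\frac32(1-e^{-2})^2>1$. For $k\ge2$, put $\lambda=y/(k+1)\ge8/3$. Then
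\[
2k\log\frac{1-e^{-y/k}}{1-e^{-\lambda}}\le\frac{2\lambda}{e^\lambda-1}<0.4<\log\frac53,
\]
so the ratio again exceeds $1$. Integrate over $y\ge x$.

(iii) By \eqref{eq:incr}, the product $e^xF_{m,k}(x)$ increases to $\sum_{j=k}^m\binom{j-1}{k-1}=\binom mk$.

(iv) Let $Z_k$ be $k$ times the $k$th largest of $m$ independent standard exponential variables. Its tail function is $F_{m,k}$. So $x_m(\delta)$ is the largest of the upper $\delta$-quantiles of the $Z_k$, and the optimal $k$ are those that attain it.

By R\'enyi's representation, $Z_k$ has the law of $\sum_{j=k}^m(k/j)E_j$, with independent standard exponentials $E_j$. Its mean is $k\log(m/k)+O(1)$ and its variance is at most $m$. By Chebyshev's inequality, its quantile is $k\log(m/k)+O(\sqrt m)$, so an optimal $k$ satisfies $k\sim m/e$. For any $k\sim m/e$, the variance is asymptotic to $m(e-1)/e^2$ and the central limit theorem applies. The mean is at most $m/e+O(1)$, with equality for $k=\lceil m/e\rceil$.
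\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $s=t-1$ and $d=t-n=s-m$.

(i) Condition on $X_1$, and let $w_1,\ldots,w_m$ be the masses of the other symbols. Then $U_t=w(R)$, where $R\subseteq[m]$ is the set missed by the remaining $s$ draws.

Let $(Y_1,\ldots,Y_m)$ have density $(s!/d!)(1-y_1-\cdots-y_m)_+^d$ on $[0,\infty)^m$. For every $A\subseteq[m]$,
\[
\Pr[Y_i>w_i\text{ for all }i\in A]=(1-w(A))^s=\Pr[A\subseteq R].
\]
By inclusion--exclusion, $\{i:Y_i>w_i\}$ has the law of $R$.

Let $Q_\theta$ be the law under which the $Y_i$ are independent exponentials of rate $\theta$. Put $S=\sum_iY_i$ and $\Delta=\theta S-\theta+d$. The density of the first law with respect to $Q_\theta$ is
\[
\frac{s!}{d!}\,\theta^{-m}e^{\theta S}(1-S)_+^d=L_\theta\,\omega(\Delta),
\]
where
\[
L_\theta=\frac{\Pr[\Poi(d)=d]}{\Pr[\Poi(\theta)=s]},
\qquad
\omega(v)=e^v(1-v/d)_+^d.
\]
We have $1-v^2/d\le\omega(v)\le1$. For $|v|\le d$ the lower bound follows from $e^v\ge(1+v/d)^d$, and otherwise it is trivial.

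Theorem~\ref{thm:indep} now gives $\Pr[w(R)\ge\eps]\le L_\theta F_m(\theta\eps)$ for every $\theta$, which is the first inequality. For the second, take $\theta=s$ and use that $\sqrt j\,\Pr[\Poi(j)=j]$ increases with $j$.

\medskip
(ii) We may assume $d>3m$. We look for a $\theta$ at which the bound $\omega\le1$ loses little.

Let $\theta\ge s$ and $x=\theta\eps$, and let $k$ be the smallest index that is optimal at $x$. Since $\theta>4m$ and $\eps\le1/3$, Theorem~\ref{thm:phase}(ii) gives $k\ge m\eps$. Thus $\p^{(k)}$ is a distribution. Let $\mathcal E$ be the event that at least $k$ of the $Y_i$ exceed $\eps/k$. With $k$ held fixed,
\[
\int_{\mathcal E}e^{-\theta(y_1+\cdots+y_m)}\,dy=\theta^{-m}F_{m,k}(\theta\eps).
\]
Write $H_k=f_{m,k}(x)/F_{m,k}(x)\in(0,1]$. Differentiating the logarithm twice in $\theta$ gives, under $Q_\theta$,
\[
\psi(\theta):=\E[\Delta\mid\mathcal E]=s-\theta+xH_k,
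\qquad
\operatorname{Var}[\Delta\mid\mathcal E]=m+x^2(\log F_{m,k})''(x)\le m.
\]

The function $\psi$ is positive at $s$ and tends to $-\infty$. By Theorem~\ref{thm:phase}(i), it is left-continuous and can jump only where $x=b_k$, as $k$ changes to $k+1$. Choose $\theta=\sup\{\psi\ge0\}$. Then either $\psi(\theta)=0$, or $x=b_k$ and $0\le\psi(\theta)\le x(H_k-H_{k+1})$.

In the second case, Lemma~\ref{lem:cross}(iii) gives $H_k-H_{k+1}\le1/(k+1)$. Also, $1-H_{k+1}$ is the ratio of two consecutive binomial tails. Comparing these term by term,
\[
H_k-H_{k+1}\le1-H_{k+1}\le\frac{m}{(k+1)(e^{x/(k+1)}-1)}\le\frac{2m(k+1)}{x^2}.
\]
Multiplying the two bounds yields $\psi(\theta)^2\le2m$. In both cases, then, $\E[\Delta^2\mid\mathcal E]\le3m$.

It follows that $s$ draws from $\p^{(k)}$ miss at least $k$ of the first $m$ symbols with probability
\[
L_\theta F_m(x)\,\E[\omega(\Delta)\mid\mathcal E]\ge(1-3m/d)\,B(n,t,\eps).
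\]
One more draw avoids $k$ chosen missed symbols with probability $1-\eps$.

\medskip
(iii) Suppose the claim fails for some $n$. Take a sequence of triples $(\eps,t,\p)$ with $\eps\to0$ and $t\ge n$, where $\p$ is a maximizer, $p_1\le\cdots\le p_n$, and $\p$ differs from every $\p^{(k)}$. Along a subsequence, $t\eps\to x\in[0,\infty]$ and the family $\F=\{A\subseteq[m]:p(A)\ge\eps\}$ is constant. Let $R$ be the set of missed symbols in $[m]$. Since $p_n\ge1/n\ge\eps$ eventually, $U_t\ge\eps$ holds exactly when $R\in\F$ or the symbol $n$ is missed.

\emph{The case $x=0$.} Under $\p^{(1)}$, we have $\Pr[U_t<\eps]\le(t\eps)^m$. Suppose $p_1<\eps$, and let $j\ge1$ be the largest index with $p_1+\cdots+p_j<\eps$. Then $p_i\ge\eps/n$ for all $i>j$. Take $n$ disjoint blocks of $\floor{t/n}$ draws, and require each symbol $i>j$ to appear in block $i$. This shows that ${\Pr}_{\p}[U_t<\eps]\ge c_n(t\eps)^{m-j}$ with $c_n>0$, which eventually contradicts maximality.

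So $p_1\ge\eps$, and $U_t<\eps$ means that every symbol appears. Given that $a\ge2$ draws fall in $\{i,n\}$, both symbols appear with probability $1-y^a-(1-y)^a$, where $y=p_i/(p_i+p_n)\le1/2$. This increases strictly with $y$. Hence, if $p_i>\eps$ for some $i\le m$, moving a little mass from $i$ to $n$ improves $\p$. Thus $\p=\p^{(1)}$, a contradiction.

\emph{The case $x>0$.} We first show that, along a subsequence, there is a $k$ such that
\begin{equation}\label{eq:near}
\F=\{A:|A|\ge k\},\qquad t(p_i-\eps/k)\to0\quad(i\le m),
\end{equation}
and $k<m$ unless $m=1$. For such $k$, the expression $\|\eta\|=\sum_{|A|=k}|\eta(A)|$ is a norm on $\mathbb R^m$.

If $x<\infty$, we may assume $tp_i\to w_i\in[0,\infty]$. Then $R$ converges in law to a set $R^\infty$ that contains each $i$ independently with probability $e^{-w_i}$. Comparison with the $\p^{(k)}$ gives $\Pr[R^\infty\in\F]\ge F_m(x)$, while $w(A)\ge x$ for all $A\in\F$. No $w_i$ is infinite, since the probability would then be at most $F_{m-1}(x)$ (with $F_0=0$). By Theorem~\ref{thm:indep}(ii), all $w_i$ equal $x/k$ for an optimal $k$. The family $\F$ must then consist of all sets of size at least $k$, which proves \eqref{eq:near}.

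If $x=\infty$, then ${\Pr}_{\p^{(\ell)}}[U_t\ge\eps]\ge(1-o(1))\binom m\ell(1-\eps)^t$. On the other hand,
\[
{\Pr}_{\p}[U_t\ge\eps]\le(1-1/n)^t+\sum_{A\text{ minimal in }\F}(1-p(A))^t,
\]
and the first term is $o((1-\eps)^t)$. By the theorem of \citet{Spe28}, an antichain of subsets of $[m]$ has at most $\binom m\ell$ members, with equality only for a full middle level. So the minimal sets form a middle level, say level $k$, and $t(p(A)-\eps)\to0$ for each of them. This again gives \eqref{eq:near}.

To conclude, consider the distribution $(y_1,\ldots,y_m,1-\sum_iy_i)$, and let $\Phi(y)$ be the probability that $|R|\ge k$ or $n$ is missed. This equals $\Pr[U_t\ge\eps]$ at both $\p$ and $\p^{(k)}$. Let $R'\subseteq[m]$ be the set missed by the first $t-1$ draws. Uniformly on the segment between the two distributions,
\[
-\frac1t\frac{\partial\Phi}{\partial y_i}
=\Pr[i\in R',\ |R'|=k]+O\bigl((1-1/n)^{t-1}\bigr)=(1+o(1))\gamma.
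\]
Here the first equality compares the outcomes $i$ and $n$ of the last draw. The second follows from \eqref{eq:near}, with $\gamma=\binom{m-1}{k-1}(1-\eps)^t(1-e^{-x/k})^{m-k}$.

Put $\eta_i=p_i-\eps/k$ for $i\le m$, so that $\eta\ne0$. Since $\eta(A)\ge0$ whenever $|A|=k$, we have $\binom{m-1}{k-1}\sum_i\eta_i=\|\eta\|$. Hence
\[
{\Pr}_{\p}[U_t\ge\eps]-{\Pr}_{\p^{(k)}}[U_t\ge\eps]
=-t\gamma\Bigl(\sum_i\eta_i+o(\|\eta\|)\Bigr)<0
\]
eventually, contradicting maximality.
\end{proof}

\section{Application: covering a metric space}

Let $P$ be a Borel probability measure on a separable metric space, and fix $r>0$. Let $C_t$ be the set of points at distance greater than $r$ from all of $X_1,\ldots,X_t$. The $r$-missing mass is $U_t(r)=P(C_t)$. It was introduced by \citet{BK12}, and \citet{Mau22} showed that it need not concentrate around its mean.

Call a set \emph{separated} if its pairwise distances exceed $r$. We measure the space by the largest size of a separated set, which is at most the covering number at radius $r/2$. The bound in \citet[Section 4]{BK12} is stated with the covering number at radius $r$, and needs this correction. For example, a star with edges of length $r$ is covered by one ball, yet $\E U_t(r)$ is close to $1$ if $P$ is uniform on sufficiently many leaves.

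Let $\tau_\eps=\min\{t:U_t(r)<\eps\}$ and
\[
V_m=\max_{1\le k\le m}k\sum_{i=k}^m\frac1i.
\]
Note that $V_{n-1}/n$ is the optimal success probability in the secretary problem with $n$ candidates.

\begin{thm}
Suppose that every separated set has at most $n$ points, where $n\ge2$, and let $m=n-1$.
\begin{itemize}
\item[(i)] For every continuous nondecreasing convex $\varphi$, we have $\E\varphi(U_t(r))\le\max_{\p}\E_{\p}\varphi(U_t)$, where $\p$ ranges over distributions on $[n]$.
\item[(ii)] For $t>n$ and $0<\delta<1$,
\[
\Pr\Bigl[U_t(r)\ge\frac1{(t-1)\delta}\int_0^\delta x_m(u)\,du\Bigr]\le\delta\sqrt{\frac{t-1}{t-n}}.
\]
\item[(iii)] For $0<\eps\le1$, we have $\E\tau_\eps\le V_m/\eps+1$. If $\eps\le1/3$, then some $\p^{(k)}$, placed on $n$ separated points, has $\E\tau_\eps\ge V_m/\eps$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We adapt the symmetrization of \citet{Zyk49}. Suppose first that $P$ has finite support and that two atoms $a,b$ are within distance $r$. Let $U^a$ and $U^b$ be the missing masses when their combined mass is moved to $a$ or to $b$. Put $\alpha=P(\{a\})/P(\{a,b\})$. Couple the three samples so that they agree outside $\{a,b\}$, and condition on this common part.

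If no draw falls in $\{a,b\}$, then $U_t(r)=\alpha U^a+(1-\alpha)U^b$. Otherwise both points are covered in all three samples. The first such draw from $P$ is $a$ with probability $\alpha$, and then $U_t(r)\le U^a$. If it is $b$, then $U_t(r)\le U^b$. Hence
\[
\E\varphi(U_t(r))\le\alpha\E\varphi(U^a)+(1-\alpha)\E\varphi(U^b).
\]
Repeating this step leads to a separated support, which has at most $n$ points.

For general $P$, apply this to the empirical measure of $N$ independent draws and let $N\to\infty$. The $t$ resampled indices are distinct with probability tending to $1$, and the law of large numbers gives the claim.

(ii) Let $a=x_m(\delta)$ and $\bar a=\delta^{-1}\int_0^\delta x_m$. By (i) and Theorem~\ref{thm:fixed}(i),
\[
\E\bigl((t-1)U_t(r)-a\bigr)_+\le\sqrt{\frac{t-1}{t-n}}\int_a^\infty F_m=\sqrt{\frac{t-1}{t-n}}\;\delta(\bar a-a).
\]
Now use Markov's inequality.

(iii) Let $v_j$ be the piecewise linear function on $[0,j+1]$ with $v_j(0)=0$ and $v_j(k)=k\sum_{i=k}^j1/i$ at the integers $1\le k\le j+1$. It is concave, and $v_j(y)=v_{j-1}(y)+y/j$ on $[0,j]$. So $g_j(y)=\max_{y'\ge y}v_j(y')$ is concave and nonincreasing, vanishes at $j+1$, and satisfies
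\begin{equation}\label{eq:g}
g_{j-1}(y)+y/j\le g_j(y),\qquad0\le y\le j.
\end{equation}
Define the nondecreasing function $G_j(W)=g_j(j\eps/W)$ for $W\ge\eps$, and $G_j(W)=0$ for $W<\eps$. We claim that if $W\ge\eps$ and $z\in(0,1]$ is random with $\E[1/z]\le j$, then
\begin{equation}\label{eq:drift}
\E G_{j-1}((1-z)W)\le G_j(W)-\eps/W.
\end{equation}

Put $y=j\eps/W$. By \eqref{eq:g}, it suffices to bound the left-hand side by $g_{j-1}(y)$. This is trivial for $j=1$. For $j\ge2$, put
\[
y'=\frac{(j-1)y}{j(1-z)},\qquad\xi=(j-y')\mathbf 1\{y'\le j-1\},
\]
with $\xi=0$ when $z=1$. There is a supporting line of $g_{j-1}$ at $y$ of the form $\alpha+\beta(j-\,\cdot\,)$ with $\alpha,\beta\ge0$. So it is enough to prove $\E\xi\le j-y$.

If $y\le j-1$, then
\[
\xi\le j-y+\frac{y}{j(j-1)}\Bigl(\frac1z-j\Bigr).
\]
Indeed, the right-hand side is nonnegative, and it is the tangent at $1/z=j$ to $j-y'$, a concave function of $1/z$. If $y>j-1$, then $\xi\le(j-y)/(jz)$. To see this, note that $y'\le j-1$ forces $z<1/j$, and that
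\[
(j-y)-jz(j-y')=\frac j{j-1}(j-1-y')(1-jz).
\]
Taking expectations proves \eqref{eq:drift} in both cases.

Now let $j_t=n-|\{i\le t:X_i\in C_{i-1}\}|$, where $C_0$ is the whole space. The points counted here are separated from each other and from $C_t$. Hence separated subsets of $C_t$ have at most $j_t$ points. Let $z$ be the fraction of the mass of $C_t$ that lies within distance $r$ of a point drawn from $P(\,\cdot\mid C_t)$. Then $\E[1/z]\le j_t$, by the usual proof of the Caro--Wei bound. Namely, in an infinite sequence of such draws, those farther than $r$ from all their predecessors form a separated set, whose expected size is $\E\sum_{i\ge0}(1-z)^i$.

While $W=U_t(r)\ge\eps$, the next draw lands in $C_t$ with probability $W$. By \eqref{eq:drift}, it then lowers $G_{j_t}(U_t(r))$ by at least $\eps/W$ on average. Any other draw cannot raise this quantity. The expected decrease is thus at least $\eps$ per step, and the value at $t=1$ is at most $V_m$. Hence $\eps\,\E[\tau_\eps-1]\le V_m$.

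Finally, let $k$ attain $V_m$. Then $k\ge m/3$, because $v_m(k+1)-v_m(k)=\sum_{i=k+1}^m1/i-1$ is positive when $m\ge3k+1$. So $\p^{(k)}$ is defined for $\eps\le1/3$. Under it, the expected time until fewer than $k$ of the first $m$ atoms remain unseen is $\sum_{i=k}^mk/(i\eps)=V_m/\eps$.
\end{proof}

\end{document}
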